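\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\teq}{\triangleq}
\newcommand{\ag}[2]{\langle #1,#2\rangle}
\newcommand{\Dm}{D_{\max}}
\newcommand{\plimsup}{\mathop{\mathrm{p}\mbox{-}\mathrm{limsup}}}

\title{Failure of Successive Refinability under the Hamming Distortion\\ for Positive Markov and Other Quasi-Bernoulli Sources with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{SUMMARY}
A source is successively refinable at two distortion levels if a two-stage code attains the rate-distortion function at both. Under the Hamming distortion, every finite-alphabet memoryless source is known to have this property at all pairs of levels. We prove the converse for stationary finite-alphabet quasi-Bernoulli sources, which include all finite-order Markov sources with positive transition probabilities: such a source is successively refinable at all pairs of levels only if it is memoryless. We also locate the failure among the levels of positive rate. A binary source in this class is successively refinable throughout an open interval of such levels if and only if the Shannon lower bound is tight on that interval. For the binary symmetric Markov source, every sufficiently small refinement of a level between Gray's critical distortion and $1/2$ loses rate. The proofs do not require a formula for the rate-distortion function.
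}

\section{Introduction}
In the successive refinement problem, a source sequence is described in two stages. The first codeword yields a reconstruction at a distortion level $D_1$, and the two codewords together yield a finer one at a level $D_2<D_1$. The first rate is at least $R(D_1)$ and the total rate is at least $R(D_2)$, where $R$ is the rate-distortion function. If one sequence of codes meets both bounds, the source is called \textit{successively refinable} at $(D_1,D_2)$.

For memoryless sources, Koshelev \cite{koshelev} and Equitz and Cover \cite{equitz} characterized this property by a Markov condition on optimal test channels, and Rimoldi \cite{rimoldi} determined all achievable rate pairs. Equitz and Cover also showed that, under the Hamming distortion, every finite-alphabet memoryless source is successively refinable at all pairs of levels. Their example of a failure, like that of Chow and Berger \cite{chow}, uses another distortion measure. Tuncel and Rose \cite{tuncel} and Kostina and Tuncel \cite{kostina} gave optimality conditions for the boundary of the rate region. For sources with memory, Effros \cite{effros} found the region in the stationary case, and Matsuta and Uyematsu \cite{matsuta} found it for general sources. Merhav \cite{merhav} treated individual sequences.

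The characterizations for sources with memory involve optimizations over blocks of unbounded length. They do not readily tell us whether a given source is successively refinable. For stationary Gaussian sources and the squared error, reverse water-filling shows that memory does no harm. No such solution is available for the Hamming distortion. Even for the binary symmetric Markov source, $R(D)$ is known only up to the critical distortion $D_{\rm c}$ of Gray \cite{gray}, below which it equals the Shannon lower bound. Above $D_{\rm c}$ there are bounds and block approximations \cite{berger,jalali,krishnamachari}. Where the Shannon lower bound is tight, a cascade of channels as in \cite{equitz} gives successive refinability at once. We know of no earlier work that decides whether this source remains successively refinable above $D_{\rm c}$.

In this paper, we show that it does not, and that the same failure occurs for a broad class of sources. We consider the Hamming distortion and stationary finite-alphabet sources that are \textit{quasi-Bernoulli} (Definition~\ref{def:qb}). Markov sources of any finite order with positive transition probabilities are examples. For these sources, and for positive distortion levels at which $R(D)>0$, we prove the following.
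\begin{itemize}
\item The source is successively refinable at all pairs of levels if and only if it is memoryless (Theorem~\ref{thm:global}).
\item On an open interval of levels below the smallest letter probability, the source is successively refinable at all pairs if and only if the Shannon lower bound is tight there (Theorem~\ref{thm:interval}). For binary sources, this covers every open interval of positive-rate levels.
\item Suppose that the source is invariant under a transitive group of letter permutations. If the Shannon lower bound is not tight at $D_1$, then the source is not successively refinable at $(D_1,D_2)$ for any $D_2<D_1$ sufficiently close to $D_1$ (Theorem~\ref{thm:symmetric}).
\end{itemize}
The direct parts follow from known arguments, and the contribution is in the converse parts.

The idea of the converse is as follows. When a source letter is changed, the conditional law of an optimal reconstruction is exponentially tilted. If both stages are optimal, their two tilts must be compatible. For the Hamming distortion, a sign argument then shows that a refinement of size $\delta$ changes two given letters of the reconstruction with probability only $O(\delta^2)$. Summing over many small refinements, we find that the interaction between source letters in the optimal test channel is the same at every rate. This interaction vanishes at rate zero, and at high rates it is the memory of the source itself.

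For a finite block, the tilting condition is classical \cite{csiszar,gallager}, and the compatibility of two tilts appears in \cite{tuncel,kostina}. However, successive refinability only says that blocks are optimal up to $o(n)$, so we need these conditions for infinite sequences. Deriving local conditional laws from a variational principle goes back to Lanford and Ruelle \cite{lanford}. Since the relevant interaction is unknown here, we give a different argument, which starts from a bounded-gap estimate in the spirit of Wyner and Ziv \cite{wyner}.

Section~\ref{sec:pre} fixes the notation and the class of sources. Section~\ref{sec:kt} establishes optimality conditions for stationary processes, and Section~\ref{sec:nec} applies them to two close distortion levels. Section~\ref{sec:main} states and proves the main theorems, and then treats symmetric sources and the binary symmetric Markov source. Section~\ref{sec:con} contains concluding remarks.

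\section{Preliminaries}\label{sec:pre}
Logarithms are natural, and $[i:j]$ is the set of integers from $i$ to $j$. The source and both reconstructions take values in one finite set $\cX$ of size $q\ge2$. For letters $a,b$, let $\ag ab$ be $1$ if $a=b$ and $0$ otherwise. For a finite set $T\subset\mathbb Z$, let $\ag xy_T\teq\sum_{i\in T}\ag{x_i}{y_i}$. The Hamming distance is $d(x^n,y^n)\teq n-\ag xy_{[1:n]}$.

For a two-sided sequence $x$, we write $x_T$ for its restriction to $T$ and $x_{\ne i}$ for its restriction to $\mathbb Z\setminus\{i\}$. The sequence obtained by replacing $x_T$ with $a\in\cX^T$ is $x^{T\gets a}$. We identify $i$ with $\{i\}$. We put
\[
\zeta(\lambda)\teq q-1+e^\lambda .
\]
For $\lambda>0$, the matrix
\begin{equation}\label{eq:matrix}
\bigl(e^{\lambda\ag ab_T}\bigr)_{a,b\in\cX^T}
\end{equation}
is invertible, because it is a tensor power of a matrix with eigenvalues $\zeta(\lambda)$ and $e^\lambda-1$.

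The source is a stationary process $X=(X_i)_{i\in\mathbb Z}$ with law $P$ and entropy rate $\bar H$. We write $X^n=X_{[1:n]}$, and $P(u)$ for the probability of a word $u$.

\begin{defn}\label{def:qb}
The source is \textit{quasi-Bernoulli} if every letter has positive probability and there is a constant $\kappa<\infty$ such that, for all words $u$ and $v$,
\begin{equation}\label{eq:qb}
e^{-\kappa}P(u)P(v)\le P(uv)\le e^{\kappa}P(u)P(v).
\end{equation}
\end{defn}

For a Markov source of order $k$ with positive transition probabilities, $P(uv)/(P(u)P(v))$ is a ratio of two probabilities of at most $k$ letters, and both are bounded away from zero. Hence \eqref{eq:qb} holds. Memoryless channels preserve \eqref{eq:qb}, so hidden Markov sources built on such chains are also included. \textit{From now on, the source is assumed to be quasi-Bernoulli.}

A code of length $n$ consists of encoders $f_i:\cX^n\to[1:M_i^{(n)}]$, $i=1,2$, and decoders $\varphi_1,\varphi_2$. Its reconstructions are $Y^n=\varphi_1(f_1(X^n))$ and $Z^n=\varphi_2(f_1(X^n),f_2(X^n))$. We use the maximum-distortion criterion of \cite{matsuta}, in which $\plimsup$ is the limit superior in probability.

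\begin{defn}
A pair $(R_1,R_2)$ is \textit{achievable} for $(D_1,D_2)$ if some sequence of codes satisfies $\limsup_n\frac1n\log M_i^{(n)}\le R_i$ for $i=1,2$, and
\begin{equation}\label{eq:dist}
\plimsup_{n\to\infty}\tfrac1n d(X^n,Y^n)\le D_1,\qquad
\plimsup_{n\to\infty}\tfrac1n d(X^n,Z^n)\le D_2 .
\end{equation}
\end{defn}

The achievable pairs form a closed set. We will use \cite[Theorem~4]{matsuta} with a constant auxiliary variable. In that case it says that, for any sequence of test channels $P_{Y^nZ^n|X^n}$ satisfying \eqref{eq:dist}, the pair
\begin{equation}\label{eq:general}
\left(\plimsup_{n\to\infty}\frac1n\log\frac{P_{X^n|Y^n}(X^n|Y^n)}{P(X^n)},\
\plimsup_{n\to\infty}\frac1n\log\frac{P_{X^n|Y^nZ^n}(X^n|Y^n,Z^n)}{P_{X^n|Y^n}(X^n|Y^n)}\right)
\end{equation}
is achievable.

Let $R_n(D)$ be the minimum of $\frac1nI(X^n;Y^n)$ subject to $\E[d(X^n,Y^n)]\le nD$. The rate-distortion function is $R(D)=\lim_nR_n(D)=\inf_nR_n(D)$ \cite[Section~9.8]{gallager}. It is convex and continuous, $R(0)=\bar H$, and it vanishes for $D\ge\Dm$, where
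\[
\Dm\teq1-\max_aP(a),\qquad p_{\min}\teq\min_aP(a)\le\Dm .
\]
Fano's inequality gives the \textit{Shannon lower bound}
\begin{equation}\label{eq:slb}
R(D)\ge\bar H-h_q(D),\qquad 0\le D\le\Dm,
\end{equation}
where $h_q(D)\teq-D\log\frac D{q-1}-(1-D)\log(1-D)$. We call it \textit{tight at $D$} if equality holds.

\begin{defn}
Let $0<D_2<D_1<\Dm$. The source is \textit{successively refinable at $(D_1,D_2)$} if the pair $(R(D_1),R(D_2)-R(D_1))$ is achievable for $(D_1,D_2)$. It is \textit{successively refinable on} an interval $J$ if this holds for all $D_2<D_1$ in $J$.
\end{defn}

We use \eqref{eq:qb} only through the following standard consequences.

\begin{lem}\label{lem:source}
\leavevmode
\begin{enumerate}
\item[(i)] $n\bar H\le H(X^n)\le n\bar H+\kappa$.
\item[(ii)] Changing one letter of a word multiplies its probability by at least $c_0\teq e^{-4\kappa}p_{\min}$. The law of $X^{T\gets a}$ is absolutely continuous with respect to $P$.
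\item[(iii)] If $f(X^{k\gets a})=f(X)$ almost surely (a.s.) for all $k\in\mathbb Z$ and $a\in\cX$, then $f(X)$ is a.s.\ constant. If this is assumed only for $k\ne0$, then $f(X)$ is a.s.\ a function of $X_0$. Moreover, $X$ is ergodic.
\end{enumerate}
\end{lem}
\begin{proof}
The sequence $H(X^n)$ is subadditive, and $H(X^n)-\kappa$ is superadditive by \eqref{eq:qb}. This gives (i).

For words $u,w,v$, where $u$ and $v$ may be empty, \eqref{eq:qb} gives $P(uwv)\ge e^{-4\kappa}P(w)\sum_{w'}P(uw'v)$, the sum being over words of the same length as $w$. By martingale convergence, for every finite interval $L$,
\[
\Pr\{X_L=w\,|\,X_{L^c}\}\ge e^{-4\kappa}P(w)\quad\text{a.s.}
\]
These two inequalities give (ii).

Suppose that an event $A$ agrees a.s.\ with an event determined by $X_{L^c}$ for every finite interval $L$. Then $P(A\cap B)\ge e^{-4\kappa}P(A)P(B)$ for all cylinders $B$, and hence for all events $B$. Taking $B=A^c$ shows that $P(A)\in\{0,1\}$. This applies to the level sets of $f$ in the first claim of (iii), and to shift-invariant events. For the second claim, apply the first to $f(X^{0\gets b})$ for each $b$.
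\end{proof}

By (ii), an a.s.\ identity in $X$ remains valid when finitely many letters of $X$ are changed. We use this fact without further mention.

\section{Optimality Conditions for Stationary Descriptions}\label{sec:kt}
This section concerns a single distortion level. Its purpose is to carry the Kuhn--Tucker conditions of rate-distortion theory over to two-sided processes.

A \textit{description} is a finite-alphabet process $V$, jointly stationary with $X$, together with a reconstruction $Y$ such that $Y_i\in\cX$ is a fixed function of $V_i$. Ergodicity is not required. Its distortion is $\Pr\{X_0\ne Y_0\}$. By subadditivity,
\[
\bar H(X|V)\teq\lim_n\tfrac1nH(X^n|V^n)=\inf_n\tfrac1nH(X^n|V^n),
\]
so $\bar H(X|V)$ is upper semicontinuous under weak convergence of the joint law. For $\lambda\ge0$, let
\begin{align*}
\Phi(\lambda)&\teq\bar H-\min_{D\ge0}\{R(D)+\lambda D\},\\
\Phi_n(\lambda)&\teq\max_{P_{Y^n|X^n}}\{H(X^n|Y^n)-\lambda\E[d(X^n,Y^n)]\}.
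\end{align*}
Since $R_n\ge R$, Lemma~\ref{lem:source}(i) gives $\Phi_n(\lambda)\le n\Phi(\lambda)+\kappa$. Consequently, every description satisfies
\begin{equation}\label{eq:lagr}
\bar H(X|V)-\lambda\Pr\{X_0\ne Y_0\}\le\Phi(\lambda).
\end{equation}

\begin{defn}
A description is \textit{$\lambda$-optimal} if equality holds in \eqref{eq:lagr}.
\end{defn}

If $V$ is $\lambda$-optimal, then so is $Y$ itself. Furthermore, every block of $V$ is optimal up to a constant:
\begin{equation}\label{eq:gap}
H(X^n|V^n)-\lambda\E[d(X^n,Y^n)]\ge n\Phi(\lambda)\ge\Phi_n(\lambda)-\kappa .
\end{equation}

The usual averaging over shifts turns codes into descriptions.

\begin{lem}\label{lem:limit}
Suppose that a sequence of test channels $P_{Y^nZ^n|X^n}$ satisfies
\begin{gather*}
\limsup_n\tfrac1n\E[d(X^n,Y^n)]\le D_1,\qquad\limsup_n\tfrac1nI(X^n;Y^n)\le R(D_1),\\
\limsup_n\tfrac1n\E[d(X^n,Z^n)]\le D_2,\qquad\limsup_n\tfrac1nI(X^n;Y^n,Z^n)\le R(D_2).
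\end{gather*}
Then there is a stationary triple $(X,Y,Z)$ with $\Pr\{X_0\ne Y_0\}\le D_1$, $\Pr\{X_0\ne Z_0\}\le D_2$, $\bar H(X|Y)\ge\bar H-R(D_1)$, and $\bar H(X|Y,Z)\ge\bar H-R(D_2)$.
\end{lem}
\begin{proof}
For $m\le n$, let $\pi_{n,m}$ be the average of the laws of the $n-m+1$ windows of length $m$ of $(X^n,Y^n,Z^n)$. Along a subsequence of $n$, these laws converge for every $m$. The limits define a stationary triple with the required source law and distortions.

Cut $[1:n]$ into consecutive windows of length $m$ and fewer than $2m$ remaining positions, and average over the $m$ possible offsets. Subadditivity and concavity of the conditional entropy give
\[
H(X^n|Y^n)\le\frac nmH_{\pi_{n,m}}(X^m|Y^m)+2m\log q .
\]
Thus the limit satisfies $H(X^m|Y^m)\ge m(\bar H-R(D_1))$ for every $m$. The pair $(Y,Z)$ is treated in the same way.
\end{proof}

In particular, take $Y^n=Z^n$ attaining $R_n(D)$. We obtain a description with
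\begin{equation}\label{eq:exist}
\Pr\{X_0\ne Y_0\}\le D,\qquad\bar H(X|Y)\ge\bar H-R(D).
\end{equation}
It is $\lambda$-optimal whenever $D$ minimizes $R(D)+\lambda D$. If also $\lambda>0$, its distortion equals $D$ by \eqref{eq:lagr}.

The main tool of this section is the following tilting property.

\begin{lem}\label{lem:tilt}
Let $\lambda\ge0$, let $V$ be $\lambda$-optimal, and let $\mu_x$ be the conditional law of $V$ given $X=x$. For every finite $T$, every $a\in\cX^T$, and almost every $x$,
\begin{equation}\label{eq:tilt}
\mu_{x^{T\gets a}}(dv)=\frac{e^{\lambda(\ag ay_T-\ag xy_T)}}{N_T^\lambda(a|x)}\,\mu_x(dv),
\end{equation}
where $y$ is the reconstruction given by $v$, and $N^\lambda_T(a|x)\teq\E[e^{\lambda(\ag aY_T-\ag xY_T)}|X=x]$.
\end{lem}
\begin{proof}
\textit{Step 1: A bounded divergence.} On blocks of length $n$, define
\[
S(x^n)\teq\sum_{v^n}P_{V^n}(v^n)e^{-\lambda d(x^n,y^n)},\qquad
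Q(x^n,v^n)\teq\frac{P(x^n)P_{V^n}(v^n)e^{-\lambda d(x^n,y^n)}}{S(x^n)},
\]
and
\begin{equation}\label{eq:U}
U(x^n,v^n)\teq\log\frac{P_{X^nV^n}(x^n,v^n)}{Q(x^n,v^n)}
=\log P_{X^n|V^n}(x^n|v^n)+\lambda d(x^n,y^n)+\log\frac{S(x^n)}{P(x^n)}.
\end{equation}
The first marginal of $Q$ is the source law. Under $Q$,
\[
I_Q(X^n;Y^n)\le\E_Q\left[\log\frac{Q(V^n|X^n)}{P_{V^n}(V^n)}\right]=-\lambda\E_Q[d(X^n,Y^n)]-\E[\log S(X^n)].
\]
Hence $\Phi_n(\lambda)\ge H(X^n)+\E[\log S(X^n)]$, and \eqref{eq:gap} gives $\E[U]\le\kappa$. Since $\E[e^{-U}]\le1$, the negative part of $U$ has expectation at most $1$. Therefore, for every $n$,
\begin{equation}\label{eq:Ubound}
D(P_{X^nV^n}\|Q)\le\kappa,\qquad\E|U|\le\kappa+2,
\end{equation}
where $D(\cdot\|\cdot)$ is the relative entropy.

\textit{Step 2: Positivity.} Let $p(a|X_{\ne0},V)$ be the conditional probability of $X_0=a$ given $(X_{\ne0},V)$. Let $p_r(a)$ be the same probability given only the coordinates of $(X_{\ne0},V)$ in $[-r:r]$. We show that
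\begin{equation}\label{eq:pos}
p(a|X_{\ne0},V)\ge c_1\teq c_0e^{-2\lambda}/q\quad\text{a.s.}
\end{equation}
Changing one letter of $x^n$ multiplies $Q(x^n,v^n)$ by at least $c_0e^{-2\lambda}$. Thus, under $Q$, the event $X_i=a$ has conditional probability at least $c_1$ given any collection of the other coordinates.

Divide a block of length $n=k(2r+1)$ into $k$ windows of length $2r+1$. Apply the chain rule to the divergence in \eqref{eq:Ubound}, revealing the source letters at the $k$ centers last. By Pinsker's and Jensen's inequalities, each center contributes at least $2\E[\max\{c_1-p_r(a),0\}^2]$. Since $k$ is arbitrary, $p_r(a)\ge c_1$ a.s. Letting $r\to\infty$ gives \eqref{eq:pos}.

\textit{Step 3: Two copies of the description.} Let $V$ and $V'$ be conditionally independent given $X$, both with law $\mu_X$. The process $\Omega=(X,V,V')$ is stationary. Define the bounded random function
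\[
G(a)\teq\log\frac{p(a|X_{\ne0},V)}{p(a|X_{\ne0},V')}-\lambda\ag a{Y_0}+\lambda\ag a{Y_0'}.
\]
We claim that $G(a)$ a.s.\ does not depend on $a$.

To \textit{update} $\Omega$ at $i$ means to redraw $X_i$ from its conditional law given $(X_{\ne i},V,V')$, using an independent uniform random variable $\omega$ and the same rule at every position. An update preserves the law of $\Omega$. At $i=0$, the probability of drawing $a$ is proportional to
\[
p(a|X_{\ne0},V)\,p(a|X_{\ne0},V')/\Pr\{X_0=a|X_{\ne0}\},
\]
which is positive by \eqref{eq:pos}. Let $\tilde X_0$ be the new letter, and put $\xi(\Omega,\omega)\teq G(\tilde X_0)-G(X_0)$.

Let $\Delta_n(\Omega)\teq U(X,V)-U(X,V')$, with $U$ evaluated on the block $[-n:n]$. The last term of \eqref{eq:U} cancels, and $\E|\Delta_n|\le2\kappa+4$. By martingale convergence, the change of $\Delta_n$ under an update at $i$ converges a.s.\ to $\xi(\tau^i\Omega,\omega)$ as $n\to\infty$, where $\tau$ is the shift.

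Starting from $\Omega_0=\Omega$, update successively at $\ell,2\ell,\dots,k\ell$ with independent $\omega_1,\dots,\omega_k$, and call the results $\Omega_1,\dots,\Omega_k$. Fatou's lemma, applied to $|\Delta_n(\Omega_k)-\Delta_n(\Omega_0)|$, gives
\begin{equation}\label{eq:tele}
\E\Bigl|\sum_{j=1}^k\xi(\tau^{j\ell}\Omega_{j-1},\omega_j)\Bigr|\le4\kappa+8 .
\end{equation}
Given $k$, choose $r$ and a function $\hat\xi$ of $(\Omega_{[-r:r]},\omega)$ such that $\E|\xi-\hat\xi|\le1/k$. Take $\ell>r$. Then $\Omega_{j-1}$ and $\Omega$ agree on $[j\ell-r:j\ell+r]$. They also have the same law and are independent of $\omega_j$. Hence replacing $\Omega_{j-1}$ by $\Omega$ changes each summand in \eqref{eq:tele} by at most $2/k$ in $L^1$.

The variables $\xi_j\teq\xi(\tau^{j\ell}\Omega,\omega_j)$ are conditionally independent given $\Omega$. Let $\xi_j'$ be defined in the same way with fresh variables $\omega_j'$. For an absolute constant $c>0$,
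\begin{align*}
4\kappa+10\ge\E\Bigl|\sum_j\xi_j\Bigr|
&\ge\frac12\E\Bigl|\sum_j(\xi_j-\xi_j')\Bigr|
\overset{\rm(a)}{\ge}c\,\E\Bigl[\Bigl(\sum_j(\xi_j-\xi_j')^2\Bigr)^{1/2}\Bigr]\\
&\overset{\rm(b)}{\ge}c\sqrt k\,\E|\xi(\Omega,\omega)-\xi(\Omega,\omega')|,
\end{align*}
where (a) is Khintchine's inequality for conditionally independent symmetric variables, and (b) uses the Cauchy--Schwarz inequality and stationarity. Since $k$ is arbitrary, the last expectation is zero. Every letter can be drawn in an update, so the claim follows.

\textit{Step 4: The tilt.} By Bayes' rule and \eqref{eq:pos}, $\mu_{x^{0\gets a}}$ has a density with respect to $\mu_x$ that is proportional to $p(a|x_{\ne0},v)/p(x_0|x_{\ne0},v)$. By Step 3, this ratio divided by $e^{\lambda(\ag a{y_0}-\ag{x_0}{y_0})}$ has the same value at two independent samples from $\mu_x$. It is therefore $\mu_x$-a.s.\ constant. This proves \eqref{eq:tilt} for $T=\{0\}$. The general case follows by stationarity, changing one letter at a time.
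\end{proof}

For $k\ne0$, \eqref{eq:tilt} immediately gives
\begin{equation}\label{eq:cocycle}
N^\lambda_{\{0,k\}}(a,b|x)=N^\lambda_k(b|x)\,N^\lambda_0(a|x^{k\gets b}),\qquad
N^\lambda_0(a|x)=N^\lambda_0(b|x)\,N^\lambda_0(a|x^{0\gets b}).
\end{equation}
We next prove the inequality part of the Kuhn--Tucker conditions.

\begin{lem}\label{lem:ineq}
If $V$ is $\lambda$-optimal, then for every finite $T$ and $b\in\cX^T$,
\begin{equation}\label{eq:ineq}
\E\bigl[e^{\lambda(\ag Xb_T-\ag XY_T)}\bigm|V\bigr]\le1\quad\text{a.s.}
\end{equation}
In particular, if $\lambda>0$, then on the event $Y_0\ne b$,
\begin{equation}\label{eq:ineq1}
\Pr\{X_0=b|V\}\le e^{-\lambda}\Pr\{X_0=Y_0|V\}.
\end{equation}
\end{lem}
\begin{proof}
Write $t$ for the exponential in \eqref{eq:ineq}. Take $r$ with $T\subseteq[-r:r]$, an event $B$ determined by $V_{[-r:r]}$, and $\epsilon\in(0,1)$. Put $s=\epsilon\mathbf1_B$. Divide a block of length $n=k(2r+1)$ into $k$ windows, and let $(s_j,t_j)$ be the translate of $(s,t)$ to the $j$-th window.

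Given $(X^n,V^n)$, draw independent bits $F_j$ which equal $1$ with probability $s_jt_j/(1+s_j(t_j-1))$. In each window with $F_j=1$, replace the reconstruction on the translate of $T$ by $b$. Call the result $\tilde Y^n$. Comparing $F^k$ with independent bits of means $s_j$, we have
\[
I(X^n;F^k|V^n)\le\sum_j\E[F_j\log t_j]-k\E[\log(1+s(t-1))].
\]
The sum on the right equals $\lambda\E[d(X^n,Y^n)-d(X^n,\tilde Y^n)]$. Since $\tilde Y^n$ is a function of $(V^n,F^k)$, \eqref{eq:gap} gives
\[
\Phi_n(\lambda)\ge H(X^n|V^n,F^k)-\lambda\E[d(X^n,\tilde Y^n)]\ge\Phi_n(\lambda)-\kappa+k\E[\log(1+s(t-1))].
\]
Letting $k\to\infty$ and then $\epsilon\downarrow0$, we obtain $\E[\mathbf1_B(t-1)]\le0$. As $r$ and $B$ are arbitrary, \eqref{eq:ineq} follows. For $T=\{0\}$, it rearranges to \eqref{eq:ineq1}.
\end{proof}

The last lemma of this section allows us to index distortion levels by $\lambda$.

\begin{lem}\label{lem:param}
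\leavevmode
\begin{enumerate}
\item[(i)] $R(D)>0$ for $D<\Dm$.
\item[(ii)] For $\lambda>0$, all $\lambda$-optimal descriptions give the same law $\pi_\lambda$ of $(X,Y)$. Under $\pi_\lambda$, if $\Pr\{Y_T=b\}>0$, then $\Pr\{Y_T=b|X\}>0$ a.s.
\item[(iii)] The distortion $D(\lambda)$ of $\pi_\lambda$ is the unique minimizer of $R(D)+\lambda D$. There is $\lambda_0\ge0$ such that $D(\cdot)$ is a decreasing homeomorphism from $(\lambda_0,\infty)$ onto $(0,\Dm)$.
\item[(iv)] As $\lambda\downarrow\lambda_0$, $N_0^\lambda(a|X)$ converges in probability to a positive function of $(a,X_0)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $R(D)=0$, the description \eqref{eq:exist} is $0$-optimal. By \eqref{eq:tilt} and Lemma~\ref{lem:source}(iii), $Y$ is independent of $X$. Hence $D\ge\Dm$.

(ii) Let $Y^{(1)}$ and $Y^{(2)}$ be $\lambda$-optimal, and let $C$ be uniform on $\{1,2\}$ and independent of everything else. The description $V_i=(C,Y_i^{(C)})$ is $\lambda$-optimal. The event $C=j$ has probability $1/2$ under almost every $\mu_x$. Applying \eqref{eq:tilt} to this event shows that $Y^{(j)}$ and $V$ have the same functions $N_T^\lambda$. Since the matrix \eqref{eq:matrix} is invertible, these functions determine the conditional law of $Y_T$ given $X$. This proves the first claim.

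By \eqref{eq:tilt}, changing a letter of $X$ does not affect whether $\Pr\{Y_T=b|X\}$ is zero. The second claim thus follows from Lemma~\ref{lem:source}(iii).

(iii) The first claim follows from (ii) and \eqref{eq:exist}. It implies that $D(\lambda)$ is continuous and non-increasing, and that $D(\lambda)\le\min\{\Dm,\bar H/\lambda\}$. Also, $D(\lambda)>0$ by \eqref{eq:pos}. Put $\lambda_0\teq\inf\{\lambda>0:D(\lambda)<\Dm\}$. If $\lambda_0>0$, continuity gives $D(\lambda_0)=\Dm$. By (i) and convexity, $R$ has a supporting line of negative slope at every point of $(0,\Dm)$. Hence $D(\cdot)$ maps $(\lambda_0,\infty)$ onto this interval.

Suppose that $D(\lambda)=D(\lambda')<\Dm$ for $\lambda\ne\lambda'$. Then one description satisfies \eqref{eq:tilt} for both parameters. Thus $\ag a{Y_0}-\ag{X_0}{Y_0}$ is a function of $X$ for every $a$, and so is $Y_0$. By (ii), $Y_0$ is constant, which contradicts $D(\lambda)<\Dm$.

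(iv) If $\lambda_0=0$, use $|\log N_0^\lambda|\le\lambda$. If $\lambda_0>0$, the constant reconstruction given by a most probable letter $a^*$ is $\lambda_0$-optimal. By upper semicontinuity, every weak limit of $\pi_\lambda$ as $\lambda\downarrow\lambda_0$ is also $\lambda_0$-optimal. By (ii), $\Pr\{Y_0\ne a^*\}\to0$. Thus $N_0^\lambda(a|X)\to e^{\lambda_0(\ag a{a^*}-\ag{X_0}{a^*})}$ in probability.
\end{proof}

By (ii), the functions $N_T^\lambda$ depend only on the source and on $\lambda>0$. We say that $\pi_\lambda$ \textit{uses} a letter $c$ if $\Pr\{Y_0=c\}>0$.

\section{Necessary Conditions for Refinement between Close Distortion Levels}\label{sec:nec}
We now compare the optimality conditions of the two stages.

\begin{defn}
Let $\lambda_0<\lambda<\lambda'$. A stationary triple $(X,Y,Z)$ is \textit{refining} for $(\lambda,\lambda')$ if $Y$ is $\lambda$-optimal and the description $(Y,Z)$, with reconstruction $Z$, is $\lambda'$-optimal. We write
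\[
\delta\teq\lambda'-\lambda,\qquad\Psi_T(a|x)\teq N_T^{\lambda'}(a|x)/N_T^\lambda(a|x).
\]
\end{defn}

If the source is successively refinable at $(D(\lambda),D(\lambda'))$, a refining triple exists. Indeed, the codes satisfy the assumptions of Lemma~\ref{lem:limit}: the normalized distortion is bounded, $I(X^n;Y^n)\le\log M_1^{(n)}$, and $I(X^n;Y^n,Z^n)\le\log M_1^{(n)}M_2^{(n)}$.

\begin{lem}\label{lem:identity}
For a refining triple, let
\[
A_i(a)\teq\exp\bigl\{\lambda'(\ag a{Z_i}-\ag{X_i}{Z_i})-\lambda(\ag a{Y_i}-\ag{X_i}{Y_i})\bigr\}.
\]
Then, for every finite $T$ and $a\in\cX^T$,
\begin{equation}\label{eq:key}
\E\Bigl[\prod_{i\in T}A_i(a_i)\Bigm|X,Y\Bigr]=\Psi_T(a|X)\quad\text{a.s.}
\end{equation}
Moreover, on the event $Y_i=c$,
\begin{equation}\label{eq:flip}
\Pr\{Z_i=z|X,Y\}=e^{\lambda'\ag{X_i}z-\lambda\ag{X_i}c}K_i(c,z|X),
\end{equation}
where
\begin{equation}\label{eq:K}
K_i(c,z|x)\teq\frac1{e^{\lambda'}-1}\Bigl(\Psi_i(z|x)e^{\lambda\ag zc}-\frac1{\zeta(\lambda')}\sum_a\Psi_i(a|x)e^{\lambda\ag ac}\Bigr).
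\end{equation}
\end{lem}
\begin{proof}
Consider the density of the law of $Y$ given $X=x^{T\gets a}$ with respect to its law given $X=x$. Lemma~\ref{lem:tilt}, applied to $Y$ and to $(Y,Z)$, gives two expressions for it:
\[
\frac{e^{\lambda(\ag aY_T-\ag xY_T)}}{N^\lambda_T(a|x)}
=\frac{\E[e^{\lambda'(\ag aZ_T-\ag xZ_T)}|X=x,Y]}{N^{\lambda'}_T(a|x)}.
\]
This is \eqref{eq:key}. If we define $K_i$ through \eqref{eq:flip}, the case $T=\{i\}$ reads
\begin{equation}\label{eq:linear}
\sum_zK_i(c,z|X)+(e^{\lambda'}-1)K_i(c,a|X)=\Psi_i(a|X)e^{\lambda\ag ac},\qquad a\in\cX .
\end{equation}
The unique solution of this system is \eqref{eq:K}.
\end{proof}

The right-hand side of \eqref{eq:key} does not depend on $Y$. The next lemma shows how restrictive this is for the Hamming distortion.

\begin{lem}\label{lem:rigid}
Let $\lambda<\lambda'$ lie in a compact subinterval of $(\lambda_0,\infty)$. Every refining triple satisfies, a.s., for all $i\ne j$, $k\ne0$, and letters $a,b$,
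\begin{gather}
\Pr\{Z_i\ne Y_i|X,Y\}=O(\delta),\qquad\Psi_i(a|X)=1+O(\delta),\label{eq:one}\\
\Pr\{Z_i\ne Y_i,\ Z_j\ne Y_j|X,Y\}=O(\delta^2),\label{eq:two}\\
\log\Psi_0(a|X^{k\gets b})-\log\Psi_0(a|X)=O(\delta^2).\label{eq:inter}
\end{gather}
The implied constants depend only on $q$ and the subinterval.
\end{lem}
\begin{proof}
We have $H(Y^n)\ge nR(D(\lambda))$ and $R(D(\lambda))>0$. If $Y_j$ were a function of $Y_i$ for some $j\ne i$, stationarity would give $H(Y^n)\le|i-j|\log q$. Hence $Y_j$ is not a function of $Y_i$, and in particular at least two letters are used. By Lemma~\ref{lem:param}(ii), every value of $(Y_i,Y_j)$ that has positive probability also has positive conditional probability given almost every $X$.

We first prove \eqref{eq:one}, omitting $X$ from the notation. Let $c$ and $\tilde c$ be distinct used letters. By \eqref{eq:flip}, $K_i(c,\cdot)$ and $K_i(\tilde c,\cdot)$ are a.s.\ non-negative. Hence, in \eqref{eq:linear} for $\tilde c$, the left-hand sides for $a=\tilde c$ and $a=c$ have ratio at most $e^{\lambda'}$. This gives $\Psi_i(\tilde c)\le e^\delta\Psi_i(c)$. Put $s=\sum_zK_i(c,z)$. Using \eqref{eq:linear} for $c$, we get
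\[
s+(e^{\lambda'}-1)K_i(c,c)=e^\lambda\Psi_i(c)\ge e^{\lambda-\delta}\Psi_i(\tilde c)\ge e^{\lambda-\delta}s .
\]
Thus $1-K_i(c,c)/s\le(e^{\lambda'}-e^{\lambda-\delta})/(e^{\lambda'}-1)=O(\delta)$. By \eqref{eq:flip}, the conditional probability of $Z_i\ne c$ on the event $Y_i=c$ is at most $e^{\lambda'}(1-K_i(c,c)/s)$. This is the first estimate in \eqref{eq:one}. The second follows from \eqref{eq:key}, since $A_i(a)$ is bounded and equals $1+O(\delta)$ when $Z_i=Y_i$.

Next, let $B_i(a)+1$ be the expression $A_i(a)$ with $\lambda'$ replaced by $\lambda$. Then $A_i(a)-1=B_i(a)+O(\delta)$, and $B_i(a)=0$ when $Z_i=Y_i$. By \eqref{eq:key} and \eqref{eq:one},
\begin{align}
M(a,a')&\teq\Psi_{\{i,j\}}(a,a')-\Psi_i(a)\Psi_j(a')\notag\\
&=\mathrm{Cov}(A_i(a),A_j(a')|X,Y)=\E[B_i(a)B_j(a')|X,Y]+O(\delta^2).\label{eq:M}
\end{align}
Note that $M$ is a function of $X$ alone. If $Y_i=b\ne Z_i$, then for every $\tilde b\ne b$,
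\[
B_i(\tilde b)-B_i(b)=e^{\lambda(\ag{X_i}b-\ag{X_i}{Z_i})}\bigl(e^{\lambda\ag{\tilde b}{Z_i}}-e^{-\lambda}\bigr)\ge\beta\teq e^{-\lambda}(1-e^{-\lambda}).
\]
Therefore, for $\tilde b\ne b$ and $\tilde c\ne c$, on the event $(Y_i,Y_j)=(b,c)$,
\begin{equation}\label{eq:sign}
M(\tilde b,\tilde c)-M(\tilde b,c)-M(b,\tilde c)+M(b,c)\ge\beta^2\Pr\{Z_i\ne Y_i,Z_j\ne Y_j|X,Y\}-O(\delta^2).
\end{equation}

Since $Y_j$ is not a function of $Y_i$, we can choose $b$ and $c\ne\tilde c$ such that both $(b,c)$ and $(b,\tilde c)$ have positive probability. Interchanging $c$ and $\tilde c$ reverses the sign of the left-hand side of \eqref{eq:sign}. That side depends only on $X$, and both events are possible given almost every $X$. Hence it is a.s.\ $O(\delta^2)$, and \eqref{eq:two} holds on the event $(Y_i,Y_j)=(b,c)$.

Evaluating \eqref{eq:M} on this event shows that every entry of $M$ is a.s.\ $O(\delta^2)$. Then \eqref{eq:sign} gives \eqref{eq:two} for all values of $(Y_i,Y_j)$. Finally, take $(i,j)=(0,k)$. By \eqref{eq:cocycle},
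\[
\Psi_0(a|X^{k\gets b})-\Psi_0(a|X)=M(a,b)/\Psi_k(b|X).
\]
The functions $\Psi_i$ are at least $e^{-\lambda-\lambda'}$, so \eqref{eq:inter} follows.
\end{proof}

Thus, to first order, a small refinement changes letters one at a time. We now show that if these changes occur at the same rates as in a cascade of symmetric channels, the Shannon lower bound must be tight. For uniformly bounded functions of $X$, \textit{weak convergence} means convergence of the expectations against every integrable function of $X$. Every uniformly bounded sequence has a weakly convergent subsequence.

\begin{lem}\label{lem:tight}
Let $\lambda>\lambda_0$. Suppose that refining triples exist for $(\lambda,\lambda')$ along a sequence $\lambda'\downarrow\lambda$, and that $(\Psi_0(a|X)-1)/\delta\to0$ weakly for every $a$. Then, under $\pi_\lambda$, for every finite $T$,
\begin{equation}\label{eq:product}
\Pr\{X_T=a|Y\}=\zeta(\lambda)^{-|T|}e^{\lambda\ag aY_T}.
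\end{equation}
In particular, the Shannon lower bound is tight at $D(\lambda)$.
\end{lem}
\begin{proof}
In every one of the triples, $(X,Y)$ has law $\pi_\lambda$. Write $\zeta=\zeta(\lambda)$ and
\[
t_i(z)\teq e^{\lambda(\ag{X_i}z-\ag{X_i}{Y_i})},\qquad\rho\teq\frac{e^\lambda}{(e^\lambda-1)\zeta}.
\]
For $z\ne c$, the expression \eqref{eq:K} is linear in $\Psi_i$, and its value at $\Psi_i\equiv1$ is $(e^{\lambda'}-e^\lambda)/((e^{\lambda'}-1)\zeta(\lambda'))$. Thus $K_i(c,z|X)/\delta\to\rho$ weakly. By \eqref{eq:two}, two or more changes in a fixed finite set have conditional probability $O(\delta^2)$. Hence, by \eqref{eq:flip}, every function $W$ of the coordinates in a finite set $T$ satisfies
\begin{equation}\label{eq:gen}
\frac1\delta\E[W(X,Y,Z)-W(X,Y,Y)]\to\rho\sum_{i\in T}\E\Bigl[\sum_{z\ne Y_i}t_i(z)\bigl(W(X,Y,Y^{i\gets z})-W(X,Y,Y)\bigr)\Bigr].
\end{equation}
By \eqref{eq:one}, the same limit holds if $W$ on the left is replaced by functions of these coordinates converging to $W$.

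Define
\[
g_i\teq\frac1q\sum_zt_i(z)=\frac\zeta qe^{-\lambda\ag{X_i}{Y_i}},\qquad
g_T\teq\prod_{i\in T}g_i,\qquad
g_T'\teq\prod_{i\in T}\frac{\zeta(\lambda')}qe^{-\lambda'\ag{X_i}{Z_i}}.
\]
Averaging \eqref{eq:ineq} over $b$ gives $\E[g_T|Y]\le1$ and $\E[g'_T|Y,Z]\le1$. We will prove that $\E[g_T]=1$.

Changing $Y_i$ to $z$ divides $g_T$ by $t_i(z)$. Therefore \eqref{eq:gen}, together with differentiation in the parameter, gives
\[
\frac{\E[g_T']-\E[g_T]}\delta\to\sum_{i\in T}\E\Bigl[g_T\Bigl(\rho\bigl(q-\zeta e^{-\lambda\ag{X_i}{Y_i}}\bigr)+\frac{e^\lambda}\zeta-\ag{X_i}{Y_i}\Bigr)\Bigr].
\]
We have $\rho(q-\zeta)=-e^\lambda/\zeta$ and $\rho(q-\zeta e^{-\lambda})=(q-1)/\zeta=1-e^\lambda/\zeta$. So the factor multiplying $g_T$ vanishes identically, and
\begin{equation}\label{eq:cancel}
\E[g_T']=\E[g_T]+o(\delta).
\end{equation}

We now use induction on $|T|$. For a single position $j$, Lemma~\ref{lem:ineq} for the description $(Y,Z)$ gives
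\[
\E\bigl[1-e^{\lambda'(\ag{X_j}{Y_j}-\ag{X_j}{Z_j})}\bigr]\ge0 .
\]
Dividing by $\delta$ and using \eqref{eq:gen}, we obtain $\rho q(\E[g_j]-1)\ge0$. Hence $\E[g_j]=1$.

Suppose that $\E[g_T]=1$, and let $j\notin T$. Since $\E[1-g_T'|Y,Z]\ge0$, \eqref{eq:cancel} gives
\[
0\le\E[(1-g_T')\mathbf1\{Z_j\ne Y_j\}]\le\E[1-g_T']=o(\delta).
\]
Apply \eqref{eq:gen} on $T\cup\{j\}$ to the first expectation. Only the position $j$ contributes, and we get
\[
0=\E[(1-g_T)(qg_j-1)]=q-q\E[g_{T\cup\{j\}}].
\]
This finishes the induction.

It follows that \eqref{eq:ineq} holds with equality for $V=Y$ and every $b$. That is, the matrix \eqref{eq:matrix} maps the vector $(\Pr\{X_T=a|Y\}e^{-\lambda\ag aY_T})_a$ to the all-one vector. Inverting the matrix gives \eqref{eq:product}. In particular, $\bar H(X|Y)=h_q(D(\lambda))$, and $\lambda$-optimality gives $R(D(\lambda))=\bar H-h_q(D(\lambda))$.
\end{proof}

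\section{Characterization of Successively Refinable Sources}\label{sec:main}
We can now state the main results. Both concern the Hamming distortion.

\begin{thm}\label{thm:global}
A stationary quasi-Bernoulli source on a finite alphabet is successively refinable on $(0,\Dm)$ if and only if it is memoryless.
\end{thm}

\begin{thm}\label{thm:interval}
Let $X$ be a stationary quasi-Bernoulli source on a finite alphabet, and let $J\subseteq(0,p_{\min})$ be an open interval. Then $X$ is successively refinable on $J$ if and only if the Shannon lower bound is tight at every point of $J$.
\end{thm}

\begin{rem}
For binary sources, $p_{\min}=\Dm$. For larger alphabets, some restriction on $J$ is necessary, because memoryless sources are successively refinable also where \eqref{eq:slb} is not tight.
\end{rem}

\begin{rem}
Since the set of achievable pairs is closed, a failure at $(D_1,D_2)$ is a loss of positive rate: for some $\epsilon>0$, adding $\epsilon$ to both rates is still insufficient. The converse parts use codes only through Lemma~\ref{lem:limit}, so they also hold under the average-distortion criterion.
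\end{rem}

\begin{rem}
Ergodicity alone does not suffice in Theorem~\ref{thm:global}. Write each bit of a fair memoryless sequence twice, with a uniformly random phase. The result is stationary and ergodic, and it has memory. The phase costs one bit per block, and the remaining problem is that of a memoryless sequence of half the length. Hence this source is successively refinable on $(0,1/2)$.
\end{rem}

We prove the direct parts of both theorems first, and then the converse parts.

\subsection{Direct Part}
Let the source be memoryless. Equitz and Cover \cite{equitz} showed that, for the Hamming distortion and any $D_2<D_1$, there is a single-letter test channel with expected distortions at most $D_1$ and $D_2$ such that $I(X_0;Y_0)=R(D_1)$ and $I(X_0;Y_0,Z_0)=R(D_2)$. Using its products in \eqref{eq:general} proves the direct part of Theorem~\ref{thm:global}.

The direct part of Theorem~\ref{thm:interval} is the following form of their cascade argument. Let $C_D$ be the channel that keeps a letter with probability $1-D$ and otherwise replaces it by a uniformly chosen different letter.

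\begin{lem}\label{lem:direct}
Suppose that the Shannon lower bound is tight at $D_1\in(0,\Dm)$. Then $X$ is the output of the memoryless channel $C_{D_1}$ for some stationary input. Moreover, $X$ is successively refinable at $(D_1,D_2)$ for every $D_2\in(0,D_1)$.
\end{lem}
\begin{proof}
For the description \eqref{eq:exist} at the level $D_1$, Fano's inequality gives
\[
nh_q(D_1)\le H(X^n|Y^n)\le\sum_{i=1}^nH(X_i|Y_i)\le nh_q(D_1).
\]
The conditions for equality show that $P_{X^n|Y^n}$ is the product of $n$ copies of $C_{D_1}$.

The channel $C_{D_1}$ is the cascade of some $C_\epsilon$ and $C_{D_2}$. Pass $Y$ through these two memoryless channels, calling the intermediate output $Z$ and the final output $X$. This gives $R(D_2)\le\bar H-h_q(D_2)$, so the bound is also tight at $D_2$. By the law of large numbers and the Shannon--McMillan theorem, \eqref{eq:dist} holds and the pair \eqref{eq:general} equals
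\[
\bigl(\bar H-h_q(D_1),\ h_q(D_1)-h_q(D_2)\bigr)=\bigl(R(D_1),\ R(D_2)-R(D_1)\bigr).\qedhere
\]
\end{proof}

\subsection{Converse Part}
We begin with a step common to both theorems. Suppose that the source is successively refinable on an open interval $J\subseteq(0,\Dm)$, and let $\Lambda\teq\{\lambda>\lambda_0:D(\lambda)\in J\}$. Fix $k\ne0$ and letters $a,b$, and define the interaction
\[
\Gamma(\lambda)\teq\log N_0^\lambda(a|X^{k\gets b})-\log N_0^\lambda(a|X).
\]
Take $\lambda<\lambda'$ in $\Lambda$, and divide $[\lambda,\lambda']$ into $m$ equal steps. A refining triple exists for each step. Summing \eqref{eq:inter} over the steps gives $\Gamma(\lambda')-\Gamma(\lambda)=O(1/m)$ a.s. Letting $m\to\infty$, we obtain
\begin{equation}\label{eq:const}
\Gamma(\lambda')=\Gamma(\lambda)\quad\text{a.s., for all }\lambda,\lambda'\in\Lambda .
\end{equation}
The triples for different steps need not be compatible, because $N_0^\lambda$ depends only on $\lambda$.

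\begin{proof}[Proof of the converse part of Theorem~\ref{thm:interval}]
Take a refining triple for $\lambda<\lambda'$ in $\Lambda$. By \eqref{eq:const} and Lemma~\ref{lem:source}(iii), $\Psi_0(a|X)$ is a function of $(a,X_0)$. The second identity in \eqref{eq:cocycle} then gives $\Psi_0(a|X)=\psi(a)/\psi(X_0)$ for some positive function $\psi$ on $\cX$.

Suppose that $\psi$ is not constant. Let $c$ minimize it and let $z$ maximize it. By \eqref{eq:K}, $K_0(c,z|X)=\gamma/\psi(X_0)$ for a constant
\[
\gamma\ge\frac{\psi(z)}{e^{\lambda'}-1}\Bigl(1-\frac{\zeta(\lambda)}{\zeta(\lambda')}\Bigr)>0 .
\]
Put $w(a)\teq\Pr\{X_0=a,Y_0=c\}$. Since $D(\lambda)<p_{\min}$, every letter is used. Thus $w(c)>0$ by \eqref{eq:ineq1}. By \eqref{eq:flip},
\[
\Pr\{X_0=a,Y_0=c,Z_0=z\}=\gamma\,w(a)e^{\lambda'\ag az-\lambda\ag ac}/\psi(a).
\]
Consequently,
\[
\frac{e^{-\lambda}w(c)}{\psi(c)}\overset{\rm(a)}{\le}\frac{w(z)}{\psi(z)}\overset{\rm(b)}{\le}\frac{e^{-\lambda}w(c)}{\psi(z)},
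\]
where (a) is \eqref{eq:ineq1} for the description $(Y,Z)$ on the event $(Y_0,Z_0)=(c,z)$, and (b) is \eqref{eq:ineq1} for $Y$ on the event $Y_0=c$. This gives $\psi(z)\le\psi(c)$, a contradiction.

Hence $\Psi_0\equiv1$ for all $\lambda<\lambda'$ in $\Lambda$. By Lemma~\ref{lem:tight}, for every $\lambda\in\Lambda$, \eqref{eq:product} holds and the Shannon lower bound is tight at $D(\lambda)$.
\end{proof}

\begin{proof}[Proof of the converse part of Theorem~\ref{thm:global}]
Now $\Lambda=(\lambda_0,\infty)$. By Lemma~\ref{lem:param}(iv), $\Gamma(\lambda)\to0$ in probability as $\lambda\downarrow\lambda_0$. Thus \eqref{eq:const} gives $\Gamma(\lambda)=0$ a.s.\ for every $\lambda>\lambda_0$ and every choice of $k,a,b$. By Lemma~\ref{lem:source}(iii), $N_0^\lambda(a|X)$ is a function of $(a,X_0)$.

Choose $\lambda$ with $D(\lambda)<p_{\min}$. The preceding proof, with $J=(0,p_{\min})$, shows that \eqref{eq:product} holds. Hence $X_0$ is conditionally independent of $X_{\ne0}$ given $Y$, with law $e^{\lambda\ag\cdot{Y_0}}/\zeta(\lambda)$. Bayes' rule gives
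\[
N_0^\lambda(a|x)=\frac{\E[e^{\lambda\ag a{Y_0}}|X_{\ne0}=x_{\ne0}]}{\E[e^{\lambda\ag{x_0}{Y_0}}|X_{\ne0}=x_{\ne0}]}
=\frac{\Pr\{X_0=a|X_{\ne0}=x_{\ne0}\}}{\Pr\{X_0=x_0|X_{\ne0}=x_{\ne0}\}}.
\]
The left-hand side does not depend on $x_{\ne0}$. Therefore $X_0$ is independent of $X_{\ne0}$, and the stationary source $X$ is memoryless.
\end{proof}

\subsection{Symmetric Sources}
Theorem~\ref{thm:interval} shows that some pair in an interval fails. Under a symmetry assumption, we can show that every sufficiently small refinement of a given level fails.

We call the source \textit{symmetric} if there is a transitive group of permutations of $\cX$ such that, for each $\sigma$ in the group, $(\sigma(X_i))_{i\in\mathbb Z}$ has the same law as $X$.

\begin{thm}\label{thm:symmetric}
Let $X$ be a symmetric stationary quasi-Bernoulli source on a finite alphabet, and let $D_1\in(0,\Dm)$.
\begin{enumerate}
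\item[(i)] If the Shannon lower bound is tight at $D_1$, then $X$ is successively refinable at $(D_1,D_2)$ for every $D_2\in(0,D_1)$.
\item[(ii)] Otherwise, there is $\eta\in(0,D_1)$ such that $X$ is not successively refinable at $(D_1,D_2)$ for any $D_2\in(D_1-\eta,D_1)$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) is Lemma~\ref{lem:direct}. For (ii), suppose that $X$ is successively refinable at $(D_1,D_2)$ along a sequence $D_2\uparrow D_1$, and write $D_1=D(\lambda)$. By Lemma~\ref{lem:param}(iii), refining triples exist along a sequence $\lambda'\downarrow\lambda$.

By \eqref{eq:one}, the functions $\delta^{-1}\log\Psi_0(a|X)$ are uniformly bounded and differ from $(\Psi_0(a|X)-1)/\delta$ by $O(\delta)$. Pass to a subsequence along which they converge weakly for every $a$. By Lemma~\ref{lem:source}(ii), weak convergence is preserved when a letter of $X$ is replaced. Thus \eqref{eq:inter} and Lemma~\ref{lem:source}(iii) show that the limits have the form $f(a,X_0)$.

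The second identity in \eqref{eq:cocycle} gives $f(a,c)=f(b,c)+f(a,b)$. Hence
\[
f(a,b)=u(a)-u(b),\qquad u(a)\teq\frac1q\sum_cf(a,c).
\]
By Lemma~\ref{lem:param}(ii), $\pi_\lambda$ and $\pi_{\lambda'}$ are invariant when a permutation $\sigma$ in the group is applied to both sequences. It follows that $f(\sigma(a),\sigma(b))=f(a,b)$, and so $u(\sigma(a))=u(a)$. By transitivity, $u$ is constant and $f=0$. Lemma~\ref{lem:tight} now shows that the Shannon lower bound is tight at $D_1$.
\end{proof}

\subsection{Binary Symmetric Markov Sources}
Let $X$ be the stationary Markov chain on $\{-1,1\}$ with $\Pr\{X_1\ne X_0|X_0\}=p\in(0,1/2)$. Its critical distortion is
\[
D_{\rm c}\teq\frac12\left(1-\sqrt{1-\Bigl(\frac p{1-p}\Bigr)^2}\right).
\]

\begin{cor}
If $0<D_2<D_1\le D_{\rm c}$, the source is successively refinable at $(D_1,D_2)$. For every $D_1\in(D_{\rm c},1/2)$, it is not successively refinable at $(D_1,D_2)$ for any $D_2<D_1$ sufficiently close to $D_1$.
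\end{cor}
\begin{proof}
The source is symmetric and quasi-Bernoulli. Gray \cite{gray} showed that the Shannon lower bound is tight for $D\le D_{\rm c}$. By Theorem~\ref{thm:symmetric}, it remains to check the known fact that the bound is not tight for $D\in(D_{\rm c},1/2)$. We include the short argument.

Put $\theta=1-2p$ and $m=1-2D$. Then $0<m<1-2D_{\rm c}=2\sqrt\theta/(1+\theta)$. If the bound were tight at $D$, Lemma~\ref{lem:direct} would give an input process $Y$ with
\[
2^n\Pr\{Y^n=y^n\}=\E\Bigl[\prod_{i=1}^n\Bigl(1+\frac{y_iX_i}m\Bigr)\Bigr].
\]
For $y_i=(-1)^i$, denote the right-hand side by $u_n$. Let $v_n$ be the same expectation with the extra factor $y_nX_n$. The Markov property gives
\[
u_{n+1}=u_n-\frac\theta mv_n,\qquad v_{n+1}=\frac1mu_n-\theta v_n .
\]
The characteristic polynomial of this recursion has discriminant $(1+\theta)^2-4\theta/m^2<0$. Since $u_1=1$, we have $u_n=Cr^n\cos(n\alpha+\alpha_0)$ with $C,r>0$ and $0<\alpha<\pi$. This is negative for some $n$, a contradiction.
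\end{proof}

For example, when $p=1/4$, we have $D_{\rm c}\approx0.0286$. Small refinements then lose rate at every level between $D_{\rm c}$ and $1/2$.

\section{Conclusion}\label{sec:con}
We have shown that, under the Hamming distortion, the memoryless sources of Equitz and Cover are the only stationary finite-alphabet quasi-Bernoulli sources that are successively refinable at all pairs of levels. For binary sources in this class, successive refinability on an open interval of positive-rate levels is equivalent to tightness of the Shannon lower bound there. For symmetric sources in this class, tightness at a single level decides whether that level can be refined by small steps without loss.

These results do not give the size of the rate loss. They also do not decide whether an individual pair of distant levels is successively refinable when the bound is not tight at the coarser level. Markov sources with forbidden transitions lie outside the class considered here.

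\end{document}
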